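\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vcdim}{VC-dim}

\title{Optimal Bounds on the VC-dimension of Vertical Prisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arrangement of hyperplanes in $\RR^d$ is usually subdivided either into simplices or into vertical prisms. Csik\'os, Kupavskii and Mustafa proved that the set system of hyperplanes crossing a simplex has VC-dimension $\Theta(d^2\log d)$. For prisms, Ezra, Har-Peled, Kaplan and Sharir left a gap between $\Omega(d^2)$ and $O(d^3)$. We show that the answer is $\Theta(d^3)$, and that it is attained by the 3SUM hyperplanes $x_a+x_b+x_c=0$. More generally, prisms built in $L\ge2$ layers have VC-dimension $\Theta(d^2L\log(2d/L))$. We also determine the worst-case size of $\eps$-nets for these set systems, up to an absolute constant factor.
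\end{abstract}

\section{Introduction}

A set system $(X,\cR)$ consists of a ground set $X$ and a family $\cR$ of its subsets. It \emph{shatters} $Y\subseteq X$ if every subset of $Y$ has the form $Y\cap R$ with $R\in\cR$, and $\vcdim(\cR)$ is the largest size of a shattered set. For finite $X$, an \emph{$\eps$-net} is a subset of $X$ that meets every $R\in\cR$ with $|R|\ge\eps|X|$. Throughout, $\log$ is to base $2$, and implied constants are absolute.

A \emph{vertical prism}, or simply a prism, is a set
$$
\sigma=\big\{x\in\RR^d:\ \ell_i(x_1,\dots,x_{i-1})<x_i<u_i(x_1,\dots,x_{i-1})\ \text{ for all } i\in[d]\big\}.
$$
Each \emph{floor} $\ell_i$ is an affine function or $-\infty$, and each \emph{ceiling} $u_i$ is an affine function or $+\infty$. We require $\ell_i<u_i$ at every point satisfying the first $i-1$ pairs of inequalities. A hyperplane \emph{crosses} $\sigma$ if it meets this open set. For a finite set $\cH$ of hyperplanes, let
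$$
\Pi(\cH)=\Big\{\{h\in\cH: h\text{ crosses }\sigma\}:\ \sigma\text{ is a prism in }\RR^d\Big\},
$$
and define $\Delta(\cH)$ in the same way with open simplices in place of prisms.

\paragraph*{Computational geometry.}
Prisms are the cells of the \emph{vertical decomposition}~\cite{CEGS91}, the standard alternative to triangulating an arrangement. Either subdivision can be used in Meiser's point-location method~\cite{M93}, which samples some hyperplanes, finds the cell containing the query point, and recurses on the hyperplanes crossing that cell. By using prisms, Ezra and Sharir~\cite{ES19} obtained linear decision trees of nearly quadratic depth for $k$-SUM. In such applications $d$ is the length of the input, so the dependence on $d$ is the main concern. Ezra, Har-Peled, Kaplan and Sharir~\cite{EHKS20} studied this dependence for both subdivisions. Their bounds on the VC-dimension differ by a factor of order $\log d$ for simplices, and of order $d$ for prisms.

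\begin{thmx}[Ezra et al.~\cite{EHKS20}]\label{thm:ehks}
The maximum of $\vcdim(\Pi(\cH))$, over finite sets $\cH$ of hyperplanes in $\RR^d$, is at least $1+d(d+1)/2$ and at most $O(d^3)$.
\end{thmx}

\paragraph*{Learning theory.}
Csik\'os, Kupavskii and Mustafa~\cite{CKM19} closed the gap for simplices: the maximum of $\vcdim(\Delta(\cH))$ is $\Theta(d^2\log d)$. They deduced this from the following result, which matches an upper bound of Blumer et al.~\cite{BEHW89}.

\begin{thmx}[Csik\'os et al.~\cite{CKM19}]\label{thm:ckm}
For $n\ge4$ and $k\ge2$, unions of $k$ half-spaces shatter some set of $\Omega(nk\log k)$ points in $\RR^n$.
\end{thmx}

In both of their theorems, the VC-dimension exceeds the number of real parameters by a logarithmic factor. A larger excess occurs for deep neural networks, which can store many bits in one weight and extract them on request~\cite{BMM98,BHLM19}. It also occurs for polytopes given by their vertices. A recent preprint~\cite{P26} determines the VC-dimension of $d$-polytopes with at most $k$ vertices, and for $k=2d$ the answer is $\Theta(d^3)$. Under polarity, that result concerns hyperplanes and arbitrary polytopes with $2d$ facets. It gives no lower bound for prisms, which are very special polytopes of this kind.

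\section{Our Results}

A prism has $d(d+1)$ real parameters, exactly as many as a simplex. For fixed $d$, both $|\Pi(\cH)|$ and $|\Delta(\cH)|$ grow at most like $|\cH|^{d(d+1)}$~\cite{EHKS20}. One might therefore expect the bound $\Theta(d^2\log d)$ to carry over to prisms. We show that it fails by a factor of order $d/\log d$.

\medskip\noindent
\textbf{1.} We close the gap in Theorem~\ref{thm:ehks}. Let $f_1,\dots,f_d$ be any basis of linear forms on $\RR^d$, for example $f_i(x)=x_i$. Its \emph{3SUM arrangement} is the set $\cS$ of the $\binom d3$ hyperplanes
$$
h_{abc}=\{x: f_a(x)+f_b(x)+f_c(x)=0\},\qquad a,b,c\in[d]\text{ distinct}.
$$

\begin{theorem}[Section~\ref{sec:main}]\label{thm:main}
Every 3SUM arrangement $\cS$ in $\RR^d$, $d\ge6$, satisfies
$$
\vcdim(\Pi(\cS))\ge\lfloor d/6\rfloor^3 .
$$
Hence the maximum of $\vcdim(\Pi(\cH))$ in $\RR^d$ is $\Theta(d^3)$.
\end{theorem}

\begin{quote}
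\textbf{Remark 1.} Since the basis is arbitrary, no choice of coordinate frame avoids the bound. In the proof, a hyperplane that does not cross a prism also misses its compact closure. So the bound survives a small perturbation of $\cS$ into general position.
\end{quote}

\noindent
\textbf{2.} We determine the whole range between $d^2\log d$ and $d^3$. A prism has \emph{depth} at most $L$ if $[d]$ can be split into at most $L$ intervals, called \emph{layers}, so that $\ell_i$ and $u_i$ depend only on coordinates in layers before that of $i$. Let $\Pi_L(\cH)$ be the set system induced by these prisms. Depth $1$ gives axis-parallel boxes, and $\Pi_d(\cH)=\Pi(\cH)$.

\begin{theorem}[Section~\ref{sec:depth}]\label{thm:depth}
For $2\le L\le d$, the maximum of $\vcdim(\Pi_L(\cH))$ over finite sets $\cH$ of hyperplanes in $\RR^d$ is
$$
\Theta\Big(d^2L\log\frac{2d}{L}\Big).
$$
\end{theorem}

\begin{quote}
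\textbf{Remark 2.} The lower bound for $L=2$ comes from Theorem~\ref{thm:ckm}, and the order $d^2\log d$ persists exactly as long as $L$ is bounded. For the upper bound, counting layer by layer as in~\cite{BMM98,BHLM19} gives $O(d^2L\log d)$. This is too large when $L=d^{1-o(1)}$, so that side also needs a new argument.
\end{quote}

\noindent
\textbf{3.} We obtain optimal bounds for $\eps$-nets.

\begin{theorem}[Section~\ref{sec:nets}]\label{thm:nets}
\emph{(i)} Let $d\ge9$, $2\le L\le d$ and $0<\eps\le1/2$. The size of a smallest $\eps$-net for $\Pi_L(\cH)$, maximized over $\cH$, is
$$
\Theta\bigg(\frac{d^2}{\eps}\Big(L\log\frac{2d}{L}+\log\frac1\eps\Big)\bigg).
$$
For unrestricted prisms this is $\Theta\big(\frac{d^3}{\eps}+\frac{d^2}{\eps}\log\frac1\eps\big)$.

\emph{(ii)} Let $0<\delta<1$, $d\ge18/\delta$ and $0<\eps\le(\delta/12)^4$. If $\cS$ is a 3SUM arrangement in $\RR^d$, then every $\eps$-net for $\Pi(\cS)$ has more than $(1-\delta)|\cS|$ elements.
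\end{theorem}

\begin{quote}
\textbf{Remark 3.} For a small constant $\eps$ and large $d$, a net for prisms must thus contain $99\%$ of the 3SUM hyperplanes, while a fraction $O(\log d/d)$ suffices for simplices. The algorithms of~\cite{ES19,EHKS20} use samples of size nearly linear in $d$, because they only need to control the prisms in the decomposition of the sample itself. Theorem~\ref{thm:nets} shows that this restriction is essential.
\end{quote}

\noindent
\textbf{Organization.} The main construction and Theorem~\ref{thm:main} are in Section~\ref{sec:main}. Theorems~\ref{thm:depth} and~\ref{thm:nets} follow in Sections~\ref{sec:depth} and~\ref{sec:nets}.

\section{Proof of Theorem~\ref{thm:main}.}\label{sec:main}

We must encode an arbitrary set of triples $(a,b,c)$ in one prism. For each pair $(a,b)$, one real number will encode all the chosen values of $c$, as in the bit-extraction method of~\cite{BMM98,BHLM19}. Here the decoding has to be done by maximizing an affine function over a prism. The number will single out a vertex of an auxiliary prism $Q$, and the bits will be read from that vertex.

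The prism $Q$ is a deformed product in the sense of Amenta and Ziegler~\cite{AZ99}. For $r=1$ it is a Klee--Minty cube~\cite{KM72}, and such cubes are known to have planar projections that preserve all vertices~\cite{GHOT13}. Repeated reflections are used for a similar purpose in~\cite{BN01}. We write $\overline Q$ for the closure of $Q$, which is obtained by making the defining inequalities non-strict.

\begin{lemma}\label{lem:Q}
Let $K,r\ge1$ be integers and $w=2^r-1$. There are a bounded prism $Q\subset\RR^{Kw}$ of depth at most $K$ and affine functions $z,q,\beta_1,\dots,\beta_{Kr}$, with $z\ge1$ on $\overline Q$, for which the following holds. For every $J\subseteq[Kr]$ there are a point $v_J\in\overline Q$ and a number $\zeta_J$ such that

\emph{(i)} the affine function $2\zeta_Jz-\zeta_J^2-q$ is zero at $v_J$ and negative on $\overline Q\setminus\{v_J\}$;

\emph{(ii)} $\beta_c(v_J)>0$ for $c\in J$, and $\beta_c(v_J)<0$ for $c\notin J$.
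\end{lemma}

\begin{proof}
Layer $t\in[K]$ has coordinates $x_{t,1},\dots,x_{t,w}$. Put $N_t=(9w^2)^t$ and $z_0=q_0=1$, and define
$$
z_t=z_{t-1}+\sum_{j=1}^w x_{t,j},\qquad q_t=q_{t-1}+N_t\sum_{j=1}^w(2j-1)\,x_{t,j}.
$$
Let $z=z_K$ and $q=q_K$, and let $Q$ be given by
$$
0<x_{t,j}<N_t+2(-1)^jz_{t-1}\qquad(t\in[K],\ j\in[w]).
$$
Write $p_{t,j}=jN_t+(-1)^jz_{t-1}$ for $0\le j\le w$. The ceiling of $x_{t,j}$ is then $p_{t,j}-p_{t,j-1}$, and
$$
p_{t,0}=z_{t-1},\qquad p_{t,j}+p_{t,j-1}=(2j-1)N_t .
$$

We claim that the non-strict inequalities of the first $t$ layers imply $1\le z_t\le2wN_t$. This holds for $t=0$. If it holds for $t-1$, then
\begin{equation}\label{eq:small}
1\le z_{t-1}\le\frac{2N_t}{9w},
\end{equation}
and so $1\le z_t\le p_{t,w}\le2wN_t$. By \eqref{eq:small} all ceilings are positive. Thus $Q$ is a bounded prism of depth at most $K$.

For $s\in\{0,\dots,w\}^K$, let $v(s)\in\overline Q$ be the point at which $x_{t,j}$ equals its ceiling for $j\le s_t$ and equals $0$ for $j>s_t$. At this point $z_t=s_tN_t+(-1)^{s_t}z_{t-1}$. By \eqref{eq:small}, the value of $z_t$ determines both $s_t$ and $z_{t-1}$. Hence the numbers $z(v(s))$ are distinct.

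Now take any $x\in\overline Q$, and put $\xi_{t,j}=z_{t-1}+x_{t,1}+\dots+x_{t,j}$ for $0\le j\le w$. We have $\xi_{t,j}\le p_{t,j}$, with equality exactly when $x_{t,1},\dots,x_{t,j}$ all equal their ceilings. Since $z_t^2-z_{t-1}^2=\sum_jx_{t,j}(\xi_{t,j}+\xi_{t,j-1})$, summing over $t$ gives
$$
q-z^2=\sum_{t=1}^K\sum_{j=1}^w x_{t,j}\Big((p_{t,j}-\xi_{t,j})+(p_{t,j-1}-\xi_{t,j-1})\Big)\ \ge\ 0 .
$$
The sum vanishes if and only if, whenever $x_{t,j}>0$, all of $x_{t,1},\dots,x_{t,j}$ equal their ceilings. This happens exactly at the points $v(s)$. Consequently, for $\zeta=z(v(s))$, the function
$$
2\zeta z-\zeta^2-q=-(z-\zeta)^2-(q-z^2)
$$
is zero at $v(s)$ and negative elsewhere on $\overline Q$.

It remains to read the $Kr$ binary digits of $s_1,\dots,s_K$. Fix $t$ and one of the $r$ digit positions. Let $\chi(j)=1$ if $j\in\{0,\dots,w\}$ has digit $1$ in that position, and $\chi(j)=-1$ otherwise. Put
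$$
\beta(x)=\chi(0)+\sum_{j=1}^w\big(\chi(j)-\chi(j-1)\big)\frac{x_{t,j}}{N_t}.
$$
By \eqref{eq:small}, $|\beta(v(s))-\chi(s_t)|\le 4wz_{t-1}/N_t\le8/9$. So $\beta(v(s))$ has the sign of $\chi(s_t)$. Let $\beta_1,\dots,\beta_{Kr}$ be these functions. Given $J$, choose $s$ whose digits equal $1$ exactly in the positions of $J$, and set $v_J=v(s)$ and $\zeta_J=z(v_J)$.
\end{proof}

Theorem~\ref{thm:main} follows from the next statement with $r=1$ and $K=m=\lfloor d/6\rfloor$.

\begin{theorem}\label{thm:general}
Let $\cS$ be a 3SUM arrangement in $\RR^d$. Let $K,r,m\ge1$ be integers with $d'=K(2^r-1)+2m<d$. There is a set $E\subseteq[d]$ of size $d-d'$ with the following property. If $A,B,C\subseteq E$ are disjoint, $|A|=|B|=m$ and $|C|=Kr$, then for every $T\subseteq A\times B\times C$ some bounded prism of depth at most $K+2$ is crossed by the hyperplanes $h_{abc}$ with $(a,b,c)\in T$ and by no other hyperplane of $\cS$.
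\end{theorem}

\begin{proof}
The restrictions of $f_1,\dots,f_d$ to $\{0\}\times\RR^{d-d'}$ span the dual of this subspace. Choose $E$ so that the restrictions of the $f_i$, $i\in E$, form a basis. Fix $A,B,C$ and $T$, and apply Lemma~\ref{lem:Q} with the functions $\beta_c$ indexed by $c\in C$.

\medskip\noindent\emph{A face for each $b$.} Define a bounded prism of depth at most $K+1$ in $\RR^{d'}$ by
$$
P=\big\{(x,y,y')\in Q\times\RR^B\times\RR^B:\ 0<y_b<z(x),\ \ 0<y'_b<1\ \text{ for all } b\in B\big\}.
$$
For $b\in B$, the affine function
$$
D_b=(z(x)-y_b)+(1-y'_b)+\sum_{b'\in B\setminus\{b\}}(y_{b'}+y'_{b'})
$$
is non-negative on $\overline P$. Let $F_b$ be the face of $\overline P$ on which it vanishes. This face has exactly one point above each $x\in\overline Q$, namely the point with $y_b=z(x)$, $y'_b=1$ and all other entries of $y$ and $y'$ equal to zero.

\medskip\noindent\emph{Encoding $T$.} For $a\in A$ and $b\in B$, let $J(a,b)=\{c:(a,b,c)\in T\}$ and $\zeta_{ab}=\zeta_{J(a,b)}$. Let $v_{ab}$ be the point of $F_b$ above $v_{J(a,b)}$. With $M,\gamma>0$ to be chosen, define affine functions on $\RR^{d'}$, for $a\in A$, $b\in B$ and $c\in C$, by
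$$
g_a=\sum_{b\in B}\big(2\zeta_{ab}\,y_b-\zeta_{ab}^2\,y'_b\big)-q(x),\qquad g_b=-MD_b,\qquad g_c=\gamma\beta_c(x).
$$
On $F_b$ we have $g_a+g_b=2\zeta_{ab}z-\zeta_{ab}^2-q$. By Lemma~\ref{lem:Q}(i), this is zero at $v_{ab}$ and negative on the rest of $F_b$. In particular, $v_{ab}$ is a vertex of $F_b$, and hence of $\overline P$.

At the finitely many vertices of $\overline P$ outside $F_b$ we have $D_b>0$. So we can fix $M$ so large that, for all $a$ and $b$, the function $g_a+g_b$ is negative at every vertex of $\overline P$ except $v_{ab}$. Next fix $\gamma$ so small that $g_a+g_b+g_c$ is still negative at those vertices, for all $a,b,c$. Its value at $v_{ab}$ is $\gamma\beta_c(v_{J(a,b)})$. Lemma~\ref{lem:Q}(ii) now gives
\begin{equation}\label{eq:signs}
\begin{aligned}
(a,b,c)\in T&\ \Longrightarrow\ g_a+g_b+g_c\text{ takes both signs on }\overline P,\text{ and so has a zero in }P;\\
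(a,b,c)\notin T&\ \Longrightarrow\ g_a+g_b+g_c<0\text{ on }\overline P.
\end{aligned}
\end{equation}

\medskip\noindent\emph{The last layer.} Put $g_i=0$ for the remaining $i\in E$. By the choice of $E$, there is an affine map $\varphi:\RR^{d'}\to\RR^{d-d'}$ with $f_i(u,\varphi(u))=g_i(u)$ for all $u\in\RR^{d'}$ and $i\in E$. For $\eta>0$, the set
$$
\sigma=\big\{(u,v):\ u\in P,\ \|v-\varphi(u)\|_\infty<\eta\big\}
$$
is a bounded prism of depth at most $K+2$. If $(a,b,c)\in T$, then $h_{abc}$ crosses $\sigma$ by \eqref{eq:signs}. If $(a,b,c)\in(A\times B\times C)\setminus T$ and $\eta$ is small enough, then $h_{abc}$ misses $\overline\sigma$, by \eqref{eq:signs} and compactness.

Finally we move $\sigma$ away from the other hyperplanes of $\cS$. Let $x^*$ be the point at which $f_i$ equals $1$ for $i\in A$, $3$ for $i\in B$, $-4$ for $i\in C$, and $10$ for all other $i$. Three of these values, with repetition allowed, sum to zero only if they are $1,3,-4$. So the hyperplanes of $\cS$ through $x^*$ are exactly those indexed by $A\times B\times C$. For $\rho>0$, the map $x\mapsto x^*+\rho x$ takes each of them to itself, and it preserves prisms and their depth. For small $\rho$, the closure of $x^*+\rho\sigma$ misses all other hyperplanes of $\cS$. This is the required prism.
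\end{proof}

\section{Proof of Theorem~\ref{thm:depth}.}\label{sec:depth}

Write $W=d(d+1)$ and $\lambda=L\log(2d/L)$. Since $(2d/L)^{L-1}\ge2^{L-1}\ge L$, we have $\lambda\ge\log(2d)$.

We may assume that all prisms are bounded. Indeed, mark a point of $\sigma$ on each hyperplane of $\cH$ that crosses it. For $i=1,\dots,d$ in turn, replace an infinite floor or ceiling by a constant of sufficiently large absolute value. This gives a bounded prism inside $\sigma$, with the same layers, that contains the marked points.

\paragraph*{The lower bound.}
We may assume $d\ge9$, since a single hyperplane is always shattered. Suppose first that $L\ge3$. Put
$$
m=\lfloor d/6\rfloor,\qquad K=\min\{L-2,m\},\qquad r=\lfloor\log(1+m/K)\rfloor\ge1 .
$$
Then $Kr\le K(2^r-1)\le m$, so the set $E$ in Theorem~\ref{thm:general} has room for $A,B,C$. We obtain $m^2Kr$ hyperplanes shattered by prisms of depth at most $L$. Here $m\ge d/12$ and $K\ge L/12$. Also $1+m/K\ge\max\{2,d/(12L)\}$, so $r=\Omega(\log(2d/L))$. Thus $m^2Kr=\Omega(d^2\lambda)$.

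For $L=2$, the bound $\Omega(d^2\log d)$ follows from Theorem~\ref{thm:ckm} and the next lemma.

\begin{lemma}\label{lem:unions}
Let $k=\lfloor d/2\rfloor$, and let $X\subset\RR^{d-k-1}$ be finite. There are distinct hyperplanes $h_p$, $p\in X$, in $\RR^d$ such that, for every union $U$ of $k$ half-spaces, some prism of depth at most $2$ is crossed by $h_p$ if and only if $p\in U$.
\end{lemma}

\begin{proof}
Use coordinates $(y,v)\in\RR^k\times\RR^{d-k}$, and let $h_p$ be given by $\langle(p,1),v\rangle=1$. For the $j$-th half-space, choose $a_j\in\RR^{d-k}$ so that $\langle(p,1),a_j\rangle$ is at least $2$ for the points of $X$ in it, and at most $0$ for the other points of $X$. Consider the prism
$$
y\in(0,1)^k,\qquad\Big\|v-\sum_jy_ja_j\Big\|_\infty<\eta .
$$
If $p\in U$, then on its closure $\langle(p,1),v\rangle$ takes the value $0$ and a value at least $2$, so $h_p$ crosses it. If $p\notin U$, then $\langle(p,1),v\rangle\le\eta\|(p,1)\|_1$ on the prism, and this is less than $1$ for small $\eta$.
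\end{proof}

\paragraph*{The upper bound.}
We prove the following estimate on the number of sets.

\begin{theorem}\label{thm:count}
If $\cH$ consists of $n\ge W$ hyperplanes in $\RR^d$, then
$$
\log|\Pi_L(\cH)|=O\big(W\lambda+W\log(2n/W)\big).
$$
\end{theorem}

If $n\ge W$ hyperplanes are shattered, this gives $n/W=O(\lambda+\log(2n/W))$. Hence $n=O(W\lambda)$, as required. The proof uses two classical facts about real polynomials of degree at most $d$ in $W$ variables.
\begin{itemize}
\item (Warren~\cite{W68}) The set on which none of $M\ge W$ such polynomials vanishes has at most $2(4edM/W)^W$ connected components.
\item (Milnor~\cite{M64}) The common zero set of any family of such polynomials has at most $(2d)^W$ connected components.
\end{itemize}

Fix a splitting of $[d]$ into at most $L$ layers; there are at most $2^d$ of these. Put $x_0=1$ and regard $\{0\}$ as an additional first layer. A bounded prism is described by a vector $\theta\in\RR^W$ through
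$$
\ell_i=\sum_{0\le j<i}\theta^-_{ij}x_j,\qquad u_i=\sum_{0\le j<i}\theta^+_{ij}x_j,
$$
where the parameters with $i$ and $j$ in the same layer are unused. For an affine function $g=\sum_{j=0}^da_jx_j$ and any $\theta\in\RR^W$, define $c_d,c_{d-1},\dots,c_0$ by
\begin{equation}\label{eq:rec}
c_j=a_j+\sum_i\Big(\max\{c_i,0\}\,\theta^+_{ij}+\min\{c_i,0\}\,\theta^-_{ij}\Big),
\end{equation}
where $i$ runs over the layers after that of $j$. These numbers are continuous in $\theta$. If $\theta$ describes a prism $\sigma$, then $c_0=\sup_\sigma g$. To see this, eliminate $x_d,\dots,x_1$ in turn, replacing $x_i$ by its ceiling if its current coefficient is non-negative and by its floor otherwise. That coefficient is $c_i$.

The \emph{record} of $g$ at $\theta$ is the list of $d+1$ bits saying which of $c_d,\dots,c_0$ are non-negative. Once the bits in the layers after that of $j$ are prescribed, \eqref{eq:rec} expresses $c_j$ as a polynomial in $\theta$. For a finite family $\cG$ of affine functions, let $\cP(\cG)$ be the finite set of all nonzero polynomials obtained in this way, together with their negatives. Call $\theta$ \emph{generic} if none of them vanishes at $\theta$. Let $N(\cG)$ be the number of joint records of the functions of $\cG$ at generic points.

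Give $\theta^\pm_{ij}$ the \emph{weight} $i-j$. By downward induction on $j$, every polynomial for $c_j$ has weighted degree at most $d-j$. Most weights are of order $d$, and the next lemma uses this to remove the degree from Warren's bound.

\begin{lemma}\label{lem:weighted}
Any $M$ polynomials in $\theta$ of weighted degree at most $d$ realize at most $\big(200(1+M/W)\big)^W$ sign vectors in $\{-1,1\}^M$.
\end{lemma}

\begin{proof}
Number the parameters $\theta_1,\dots,\theta_W$, and let $s_1,\dots,s_W$ be their weights. Each weight in $[d]$ occurs at most $2d$ times, and $d^d/d!\le e^d$. Hence $\prod_\nu(d/s_\nu)\le e^{2d^2}\le e^{2W}$.

Choose a witness point for each sign vector, and choose $R$ so that all witnesses lie in $(-R,R)^W$. Substitute $\theta_\nu=R\,T_{s_\nu}(\tau_\nu)$, where $T_s$ is the Chebyshev polynomial of degree $s$. The given polynomials become polynomials of ordinary degree at most $d$ in $\tau$. Add to them the $W$ derivatives $T'_{s_\nu}(\tau_\nu)$, and let $Y$ be the set on which none of these $M+W$ polynomials vanishes.

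For $|\alpha|<1$, the equation $T_s(\tau)=\alpha$ has $s$ simple real roots, and there is a root of $T_s'$ between any two of them. So each witness has $\prod_\nu s_\nu$ preimages, which lie in distinct components of $Y$. Preimages of different witnesses have different sign vectors, so they also lie in distinct components. By Warren's bound, the number of witnesses is at most
$$
\frac{2\big(4ed(1+M/W)\big)^W}{\prod_\nu s_\nu}\le2\big(4e^3(1+M/W)\big)^W\le\big(200(1+M/W)\big)^W.\qedhere
$$
\end{proof}

Let $N_0$ be the maximum of $N(\cG)$ over families of exactly $W$ functions. Reveal their joint record one layer at a time, starting from the last. The bits in a layer of size $w$ are determined by the signs of at most $wW$ nonzero polynomials, which are known by then. Lemma~\ref{lem:weighted} leaves at most $(200(1+w))^W$ possibilities. Multiplying over the layers, including $\{0\}$, and applying the inequality of arithmetic and geometric means, we get
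\begin{equation}\label{eq:N0}
N_0\le400^W\big(200(1+d/L)\big)^{LW}=2^{O(W\lambda)}.
\end{equation}
For a larger family, this argument would pay for the size of the family in every layer. The next lemma pays for it only once. Its topological step is standard in real algebraic geometry; see~\cite[Chapter~13]{BPR06}.

\begin{lemma}\label{lem:compress}
If $|\cG|\ge W$, then $N(\cG)\le\binom{|\cG|}{W}\,N_0\,\big(2ed(d+1)\big)^W$.
\end{lemma}

\begin{proof}
Choose a generic witness $\theta_\omega$ for each joint record $\omega$ counted by $N(\cG)$. Under $\omega$, each $g\in\cG$ has polynomials $c_d,\dots,c_0$. Discard those that are identically zero, and multiply the others by $\pm1$ to make them positive at $\theta_\omega$. Let $\cP_\omega\subseteq\cP(\cG)$ be the set of all polynomials so obtained. By downward induction in \eqref{eq:rec}, the joint record equals $\omega$ at every point where all members of $\cP_\omega$ are positive.

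For each $p\in\cP(\cG)$, choose $0<\delta_p<\min_\omega|p(\theta_\omega)|$ so that no $W+1$ of the equations $p=\delta_p$ have a common solution. This is possible because the image of a polynomial map $\RR^W\to\RR^{W+1}$ has measure zero. The closed sets
$$
U_\omega=\{\theta: p(\theta)\ge\delta_p\text{ for all }p\in\cP_\omega\}
$$
are nonempty and pairwise disjoint. For $I\subseteq\cP(\cG)$, put $Z_I=\{\theta: p(\theta)=\delta_p\text{ for all }p\in I\}$, with $Z_\emptyset=\RR^W$.

Given $\omega$, take an inclusion-maximal $I\subseteq\cP_\omega$ such that $Z_I$ meets $U_\omega$. Then $|I|\le W$. By maximality, $p>\delta_p$ on $Z_I\cap U_\omega$ for every $p\in\cP_\omega\setminus I$. Thus $Z_I\cap U_\omega$ is both open and closed in $Z_I$, and so it contains a connected component of $Z_I$. This component determines $\omega$.

To specify $I$, it suffices to choose $W$ functions of $\cG$, then their joint record, and then at most $W$ of their at most $(d+1)W$ polynomials. So there are at most $\binom{|\cG|}{W}N_0(e(d+1))^W$ possible sets $I$. By Milnor's bound, each $Z_I$ has at most $(2d)^W$ components.
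\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Write each $h\in\cH$ as the zero set of an affine function $g_h$. Then $h$ crosses $\sigma$ if and only if $\sup_\sigma g_h>0$ and $\sup_\sigma(-g_h)>0$. Choose one bounded prism for each subset of $\cH$ that can be obtained with the fixed layers. Let $\eta>0$ be smaller than all the positive suprema that occur for these prisms, and put
$$
\cG=\{g_h-\eta,\ -g_h-\eta:\ h\in\cH\}.
$$
For each chosen prism, the values $c_0$ of the functions of $\cG$ are nonzero, and their signs determine which hyperplanes cross it. By continuity, the same signs occur at a nearby generic point $\theta$. So the number of chosen prisms is at most $N(\cG)$. Summing over the splittings into layers and using Lemma~\ref{lem:compress}, we obtain
$$
|\Pi_L(\cH)|\le2^d\,(2en/W)^W\,N_0\,\big(2ed(d+1)\big)^W,
$$
where $N_0$ is now maximized over the splittings. The theorem follows from \eqref{eq:N0} and $\lambda\ge\log(2d)$.
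\end{proof}

\section{Proof of Theorem~\ref{thm:nets}.}\label{sec:nets}

\paragraph*{The upper bound in (i).}
Let $\pi(n)$ be the maximum of $|\Pi_L(\cH)|$ over sets of at most $n$ hyperplanes. We use the standard double-sampling estimate~\cite{HW87,BEHW89}: for $n\ge8/\eps$, a sample of $n$ independent uniform elements fails to be an $\eps$-net with probability at most $2\pi(2n)2^{-\eps n/2}$. Put $\mu=\lambda+\log(1/\eps)$ and $n=\lceil\kappa W\mu/\eps\rceil$, where $\kappa\ge8$. Theorem~\ref{thm:count} gives $\log\pi(2n)=O(W(\mu+\log\kappa))$, whereas $\eps n/2\ge\kappa W\mu/2$. For a large absolute constant $\kappa$, the failure probability is therefore less than $1$.

\paragraph*{The lower bound in (i).}
It suffices to obtain each of the two terms separately. Put $t=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$.

By Theorem~\ref{thm:depth}, some set $\cH_0$ of $\Omega(d^2\lambda)$ hyperplanes is shattered by finitely many bounded prisms of depth at most $L$. Take $t$ translates of this configuration along a direction parallel to no member of $\cH_0$. If they are far enough apart, then all the hyperplanes are distinct, and no hyperplane of one copy crosses a prism of another. Let $\cH$ be the union of the copies. Any set of at most $|\cH|/2$ hyperplanes omits at least half of some copy. One of the prisms is crossed by exactly the omitted hyperplanes of that copy, and there are at least $|\cH|/(2t)\ge\eps|\cH|$ of them. So every $\eps$-net has more than $|\cH|/2=\Omega(d^2\lambda/\eps)$ elements.

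For the second term, let $k=\lfloor d/2\rfloor$, and note that $d-k-1\ge4$. Theorem~\ref{thm:ckm} gives a set $X\subset\RR^{d-k-1}$ that is shattered by unions of $kt$ half-spaces, with
$$
|X|=\Omega\big(dkt\log(kt)\big)=\Omega\Big(\frac{d^2}{\eps}\log\frac1\eps\Big).
$$
Let $Y\subseteq X$ have at most $|X|/2$ points. Then $X\setminus Y$ is covered by $kt$ half-spaces that avoid $Y$. Divide them into $t$ groups of $k$. The union of some group contains at least $|X|/(2t)\ge\eps|X|$ points of $X$. Thus, for the hyperplanes given by Lemma~\ref{lem:unions}, every $\eps$-net has more than $|X|/2$ elements.

\paragraph*{Part (ii).}
Suppose that $Y\subseteq\cS$ omits at least $\delta|\cS|$ hyperplanes. Put $m=\lfloor\delta d/18\rfloor\ge\delta d/36$, and apply Theorem~\ref{thm:general} with $r=1$ and $K=m$. It gives a set $E$ of size $d-3m\ge3m$. The fraction of triples in $[d]$ that are not contained in $E$ is at most $9m/d\le\delta/2$. So at least a $\delta/2$ fraction of the triples in $E$ index omitted hyperplanes.

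Choose disjoint $m$-element sets $A,B,C\subseteq E$ uniformly at random, and let
$$
T=\{(a,b,c)\in A\times B\times C:\ h_{abc}\notin Y\}.
$$
The expected size of $T$ is at least $\delta m^3/2$. Hence for some choice of $A,B,C$,
$$
|T|\ge\frac\delta2\Big(\frac{\delta d}{36}\Big)^3\ge\Big(\frac{\delta}{12}\Big)^4\,\frac{d^3}{6}\ge\eps|\cS|.
$$
By Theorem~\ref{thm:general}, some prism is crossed by these $|T|$ hyperplanes and by no member of $Y$. Therefore $Y$ is not an $\eps$-net.\qed

\end{document}
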